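# An exponential lower bound for data-driven optimal control of nonlinear systems with smooth value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for data-driven optimal control commonly assume that the Hamilton–Jacobi–Bellman (HJB) equation has a classical solution. We show that this assumption does not make the problem tractable, even when it holds with bounds polynomial in the dimension $n$. We construct single-input $C^\infty$ control-affine systems, with running cost $|x|^2+u^2$, whose value function is $C^\infty$ on $\mathbb R^n$. On a sublevel set containing the unit ball, the derivatives of the dynamics and of the value function up to any fixed order are polynomially bounded, as is the inverse decay rate of the optimal closed loop. Nevertheless, for $1\le K\le c\sqrt n$, any algorithm needs $2^{\Omega(n/K^2)}$ noise-free, adaptively chosen trajectories to come within a factor $K$ of the optimal cost. This holds from every initial state of the unit ball outside a thin slab. For a variant that keeps these properties on the sublevel set but is not globally stabilizable, merely steering such a state to the origin needs $2^{\Omega(n)}$ trajectories. Dense sampling succeeds with $2^{O(n\log n)}$ experiments. When the model is known exactly, evaluating the optimal feedback to inverse-polynomial accuracy is as hard as Sink-of-Verifiable-Line.

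## 1 Introduction

Computing optimal feedback for an unknown nonlinear system with many states is a long-standing goal of control theory.

A common approach identifies a model and then solves its HJB equation. Zeng, Zhou, Meng and Liu (2024) recover a control-affine model from the Koopman generator, apply policy iteration with random features, and stabilize systems with up to nine states. Their analysis assumes a differentiable value function and dense samples. They note that the region treated in high dimension is small, and attribute this to the difficulty of high-dimensional HJB equations. Meng et al. (2024) ask whether neural policy iteration can overcome the curse of dimensionality. Later work treats the well-posedness of the iteration (Ehring et al., 2025) and closed-loop performance under small identification error (Chen and Zhu, 2026).

There is reason to hope that smoothness is enough. A smooth value function has no shocks, so the optimal trajectory varies continuously with the initial state and can be tracked by continuation. Solvers based on individual trajectories work well in practice (Kang and Wilcox, 2017; Nakamura-Zimmerer et al., 2021). Rigorous complexity bounds are available under additional structure, such as convexity and compositionality (Kang and Gong, 2020; Grüne et al., 2025) or surjective linearized dynamics (Roulet et al., 2022).

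Existing lower bounds do not settle the matter. Uniform approximation of smooth functions is intractable (Novak and Woźniakowski, 2009), but controlling one initial state need not require a uniformly accurate model. The bounds for discrete-time dynamic programming (Chow and Tsitsiklis, 1989), for the value at one state (arXiv:2612.24076) and for linearly realizable planning (Weisz et al., 2021) do not concern classical HJB solutions. Exponential bounds for linear systems rely on noise or on the absence of resets (Chen and Hazan, 2021; Tsiamis et al., 2022). Simply hiding a small region of low cost creates competing extremals, and with them shocks.

We consider systems whose value function is smooth, with bounds polynomial in $n$, on a sublevel set containing the unit ball (Definition 1). Initial states lie in the unit ball and satisfy $|x_1|\ge1/n$. Our contributions are the following.

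- Coming within a factor $K\le c\sqrt n$ of the optimal cost requires $2^{\Omega(n/K^2)}$ noise-free experiments. This holds even if the value function is smooth on all of $\mathbb R^n$, the input field is known, and $u=0$ is globally stabilizing (Theorem 1).
- Steering one initial state to the origin requires $2^{\Omega(n)}$ experiments. The systems used here are stabilizable on the sublevel set but not globally (Theorem 2). For fixed $K$, both exponents are sharp up to a factor $\log n$ (Proposition 3).
- Given an exact model that can be evaluated in polynomial time, computing the optimal feedback to inverse-polynomial accuracy is as hard as Sink-of-Verifiable-Line (Theorem 3).

To our knowledge, these are the first exponential lower bounds for control from a single state when the HJB equation has a polynomially bounded classical solution. They do not cover bounds independent of $n$, or polynomial vector fields.

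Several tools are borrowed. Verifiable lines come from Abbott et al. (2004) and Bitansky et al. (2015), and were used for continuous local search by Hubáček and Yogev (2017). Our halving jumps follow the pebbling encodings of Bennett (1989) and Fearnley et al. (2020). Dead zones around random directions are standard in oracle lower bounds (Carmon et al., 2020). The clocked pair of registers follows Branicky (1995), and Section 4.3 uses a form of potential shaping (Ng et al., 1999). The new ingredient is a deferred payment. It makes every Bellman step uniformly convex, with bounds that do not deteriorate from stage to stage, while keeping the minimizer hidden.

## 2 Problem formulation

Consider the single-input system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R,\tag{1}$$
with $f,g\in C^\infty$ and $f(0)=0$. For $u\in L^2_{\rm loc}$, let
$$J(x,u)=\int_0^\infty\big(|x(t)|^2+u(t)^2\big)\,dt,\qquad V(x)=\inf_uJ(x,u),$$
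where $J=\infty$ if the solution escapes in finite time. The HJB equation and the associated feedback are
$$|x|^2+f\cdot\nabla V-\tfrac14(g\cdot\nabla V)^2=0,\qquad \kappa^*=-\tfrac12\,g\cdot\nabla V.\tag{2}$$
We write $B_R$ for the closed ball of radius $R$. The $C^r$ norm is the supremum of the operator norms of the derivatives of orders $0,\dots,r$.

**Definition 1 (Regular system).** Let $r\ge2$ and $1\le R\le\Lambda$. System (1) is *$(r,R,\Lambda)$-regular* if $V$ has a compact sublevel set $\Omega$, with $B_1\subset\Omega\subset B_R$, such that:

1. $V$ is $C^\infty$ and solves (2) on a neighborhood of $\Omega$;
2. $|x|^2/\Lambda\le V(x)\le\Lambda|x|^2$ on $\Omega$;
3. the $C^r$ norms of $f$ and $g$ on $B_R$, and of $V$ on $\Omega$, are at most $\Lambda$.

For such a system $\kappa^*$ is smooth, leaves $\Omega$ invariant, and gives $|x(t)|\le\Lambda e^{-t/(2\Lambda)}|x(0)|$.

**Definition 2 (Experiment).** An experiment consists of any initial state in $\mathbb R^n$, a duration in $[0,\infty]$, and an input signal or a locally Lipschitz feedback. It returns the exact trajectory for as long as it exists. It also returns $f$, $g$ and all their derivatives at every point of that trajectory.

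An algorithm chooses experiments adaptively, with randomization and unlimited computation. It then returns an input $u$ and an initial state $x_0$ of its own choice in
$$\mathcal X=\{x\in B_1:\ |x_1|\ge1/n\}.$$
This set contains all but a fraction $O(n^{-1/2})$ of the ball.

The model covers identification followed by feedback design, since deploying the feedback is one more experiment and reveals the input it generates. It also covers predictive control, since a run can be interrupted for other experiments and then resumed.

We ask whether polynomially many experiments suffice when $\Lambda$ is polynomial in $n$.

## 3 Preliminaries of verification and hidden sequences

### 3.1 Verification

We use the classical verification argument in the following form.

**Lemma 1.** Let $\bar V\in C^\infty(\mathbb R^n)$ be positive definite, and suppose the left side of the HJB equation, evaluated at $\bar V$, is nonnegative everywhere. Then $V\ge\bar V$. If that expression vanishes on a compact sublevel set of $\bar V$, then $V=\bar V$ on that set.

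*Proof.* Completing the square gives $|x|^2+u^2+\frac{d}{dt}\bar V\ge0$ along every trajectory. Finite cost implies $\liminf|x(t)|=0$, so $J\ge\bar V$. On the sublevel set, the feedback $u=-\frac12g\cdot\nabla\bar V$ gives $\frac d{dt}\bar V=-|x|^2-u^2$. The set is therefore invariant, and $J\le\bar V$ there. ∎

### 3.2 Parameters and cutoffs

Fix $r\ge2$. The letter $C$ denotes constants that depend only on $r$, and $n$ is sufficiently large in terms of $r$. Two absolute rational constants $M\ge8$ and $\delta_0\le10^{-3}$ are fixed in Lemma 3. The construction uses an even integer $k$, an integer $d$ and a number $\delta$ with
$$k\ge100,\qquad d\ge2k,\qquad 5d+2k+2\le n,\qquad 1/n\le\delta\le\delta_0.\tag{3}$$

Let $\chi(s)=1$ for $|s|\le1$, let $\chi(s)=0$ for $|s|\ge2$, and in between let
$$\chi(s)=\Big(1+\exp\Big(\frac1{2-|s|}-\frac1{|s|-1}\Big)\Big)^{-1}.$$
Both $\chi$ and $\sqrt{|\chi'|}$ are smooth. Define
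$$\zeta(s)=s\chi(s/\delta),\qquad\psi(s)=\chi(8(s-1)),\qquad\theta(s)=\chi(4(s-1)).$$
Then $|\zeta|\le2\delta$, and $\zeta(s)=s$ for $|s|\le\delta$. Also $\theta=1$ on the support of $\psi$, and $\theta=\psi=0$ for $s\le1/2$.

On $\mathbb R^d$ define the smooth truncations
$$\pi(a)=\chi(|a|/M)\,a,\qquad\pi_l(\mu)=\chi\big(1+n(|\mu|-M_l)_+\big)\,\mu,\qquad M_l=2M+l/n.$$
We have $|\pi|\le2M$. For $l\le k+1$, the map $\pi_l$ is the identity on $|\mu|\le M_l$, and $|\pi_l|\le M_{l+1}\le3M$.

### 3.3 Hidden sequences

Let $\mathbf c=(c_0,c_1,\dots)$ be a sequence of unit vectors in $\mathbb R^d$, with $c_0$ known. A *probe* is a pair $(j,y)$ with $|y|\le3M$. It *succeeds* if $|y\cdot c_j|>\delta/2$, and then it returns $c_j$ and $c_{j+1}$. Otherwise it reports only failure.

**Lemma 2.** Let $c_1,c_2,\dots$ be independent and uniform on the sphere, and let $k\le d\delta^2/(72M^2)$. An algorithm making at most $P$ probes succeeds at some index $j>P$ with probability at most $P2^{-k}$.

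*Proof.* Run the algorithm against a modified oracle with a frontier $j^*$, initially $0$. This oracle answers truthfully for $j\le j^*$ and reports failure for $j>j^*$. It increases $j^*$ by one after a success at $j^*$. Thus $j^*\le P$ throughout.

Given the history of this run, the vectors beyond the frontier remain independent and uniform. A uniform unit vector $c$ satisfies $\Pr(c\cdot e\ge s)\le e^{-ds^2/2}$ for every unit vector $e$ (Ball, 1997). Hence each probe beyond the frontier would truly succeed with probability at most
$$2e^{-d\delta^2/(72M^2)}\le2^{-k}.$$
Unless one of them would, the true and modified runs coincide. ∎

## 4 Description of the construction

We build a system from an arbitrary sequence $\mathbf c$. All bounds in this section are uniform in $\mathbf c$.

The state holds a position $j$ in the sequence. At each stage the controller may jump from $j$ to $j+h$ by choosing the action $c_{j+h}$, and $h$ is then halved. To avoid shocks, we make the cost-to-go slope toward $c_{j+h}$ from every action. Charging that slope immediately would reveal $c_{j+h}$. Instead, an uninformed action is stored in memory. Its correlation with $c_{j+h}$ is paid at the end, and only if all later jumps succeed. In that case the position has reached $j+h-1$, where $c_{j+h}$ is available anyway.

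### 4.1 A multistage decision problem

The state is $X=(p,\mu)\in\mathbb R^{k+d}\times\mathbb R^d$, consisting of a position $p$ and a memory $\mu$. The action is $a\in\mathbb R^d$. For $0\le j<2^k$, let
$$e_j=(\operatorname{bin}(j),c_j),$$
where $\operatorname{bin}(j)\in\{0,1\}^k$ is the binary expansion of $j$. These points are at mutual distance at least $1$.

For $1\le l\le k+1$, put $h=h_l=2^{k-l}$, and let $I_l$ be the set of multiples of $2h_l$ in $[0,2^k)$. At most one $j\in I_l$ satisfies $|p-e_j|\le1/3$. For that $j$, set
$$\beta=\chi(6|p-e_j|),\qquad\alpha=\chi(12|p-e_j|),\qquad\omega=\chi(24|p-e_j|).$$
If there is no such $j$, set $\alpha=\beta=\omega=0$. Note that $\omega\ne0$ implies $\alpha=1$, and $\alpha\neq0$ implies $\beta=1$. The value of the stored payment is
$$W_l(X)=-2\omega\,\zeta(\nu),\qquad\nu=\pi_l(\mu)\cdot c_{j+2h}.$$
In particular, $|W_l|\le4\delta$.

For $1\le l\le k$, write $\lambda=\pi(a)\cdot c_{j+h}$. Define the transition $\Phi_l(X,a)=(p',\mu')$ and the action value $T_l$ by
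$$\begin{aligned}p'&=\beta\big[(1-\theta(\lambda))e_j+\theta(\lambda)e_{j+h}\big],\\ \mu'&=\alpha\chi(\lambda/\delta)\,\pi(a)+\omega\psi(\lambda)\,\pi_l(\mu),\\ T_l(X,a)&=|a|^2-2\alpha\lambda+\alpha^2+\psi(\lambda)W_l(X).\end{aligned}$$

Two further stages load the initial position and make the final payment. Set
$$W_0=W_{k+2}=0,\qquad \Phi_0\equiv(e_0,0),\qquad\Phi_{k+1}\equiv0,$$
and let $T_l=|a|^2+W_l(X)$ for $l\in\{0,k+1\}$. For all $0\le l\le k+1$, the stage cost is
$$\ell_l=T_l-W_{l+1}\circ\Phi_l-\delta|a|^2+10\delta.\tag{4}$$
The subtracted term $\delta|a|^2$ will be charged as control energy.

**Lemma 3 (Bellman equation).** For suitable absolute constants $M$ and $\delta_0$, the following hold for $0\le l\le k+1$.

1. We have $\frac32I\preceq D_a^2T_l\preceq\frac52I$ and $\min_aT_l(X,a)=W_l(X)$. The minimizer $a_l^*(X)$ has norm at most $1$.
2. We have $0\le\ell_l\le(|a|+1)^2+18\delta$.
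3. The maps $W_l$, $\Phi_l$, $a_l^*$ and $T_l-|a|^2$ are $C^\infty$, with global $C^{r+1}$ norms at most $n^C$.

*Proof.* For $l\in\{0,k+1\}$ the first two claims are immediate, with $a_l^*=0$. Let $1\le l\le k$. By scaling, $|\nabla_a\lambda|\le C_0$ and $\|D_a^2\lambda\|\le C_0/M$ for an absolute integer $C_0\ge1$. Moreover,
$$D_a^2T_l=2I-2\alpha D_a^2\lambda+W_l\big(\psi''\,\nabla_a\lambda\nabla_a\lambda^\top+\psi'D_a^2\lambda\big).$$
Take $M=8C_0$, so that the second term has norm at most $1/4$. Take $\delta_0$ small enough that the third term does too.

Near $a=\alpha c_{j+h}$, the first three terms of $T_l$ sum to $|a-\alpha c_{j+h}|^2$. The last term equals $W_l(X)$ there, since either $W_l(X)=0$, or $\alpha=1$ and $\psi(\lambda)=1$. This point is therefore the minimizer, and the minimum is $W_l(X)$.

The second claim follows from $|\lambda|\le|a|$, from $|W_l|,|W_{l+1}|\le4\delta$, and from
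$$(|a|-\alpha)^2-\delta|a|^2\ge-\frac{\delta}{1-\delta}\ge-2\delta.$$

For the third claim, the terms belonging to different $j$ have disjoint supports in $p$. Each is formed from a fixed number of cutoffs and truncations, whose derivatives are at most $n^C$. ∎

**Lemma 4 (Local evaluation).** Given $(l,X,a)$, at most three probes determine $\Phi_l$ and $\ell_l$ on a neighborhood of $(X,a)$. If $1\le l\le k$ and $|p-e_j|\le1/3$ with $j\in I_l$, one of these probes is $(j+h_l,\pi(a))$. When that probe fails,
$$\Phi_l=(\beta e_j,\ \alpha\pi(a)),\qquad\ell_l=(1-\delta)|a|^2+\alpha^2+10\delta.\tag{5}$$

*Proof.* Stage $0$ needs no probe. For $1\le l\le k$ we first show that
$$W_{l+1}\circ\Phi_l=-2\zeta(\alpha\zeta(\lambda))-2\zeta(\omega\psi(\lambda)\nu).$$
At most one of the two coefficients in $\mu'$ is nonzero. Hence $|\mu'|\le M_{l+1}$ and $\pi_{l+1}(\mu')=\mu'$. There are three cases.

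- If the first coefficient is nonzero, then $p'=e_j$. The function $W_{l+1}$ pairs $\mu'$ with $c_{j+h}$, and $\mu'\cdot c_{j+h}=\alpha\zeta(\lambda)$.
- If the second is nonzero, then $p'=e_{j+h}$. The function $W_{l+1}$ pairs $\mu'$ with $c_{j+2h}$, and $\mu'\cdot c_{j+2h}=\omega\psi(\lambda)\nu$.
- If both vanish, then $\mu'=0$ and both sides are zero.

Substituting into (4) gives
$$\begin{aligned}\ell_l={}&(1-\delta)|a|^2+\alpha^2+10\delta-2\big[\alpha\lambda-\zeta(\alpha\zeta(\lambda))\big]\\&-2\big[\omega\psi(\lambda)\zeta(\nu)-\zeta(\omega\psi(\lambda)\nu)\big].\end{aligned}\tag{6}$$
Both brackets vanish when $|\lambda|\le\delta$. The second also vanishes when $|\nu|\le\delta$.

Now let $1\le l\le k+1$ and write $p=(p^{(1)},p^{(2)})\in\mathbb R^k\times\mathbb R^d$. At most one $j\in I_l$ has $|p^{(1)}-\operatorname{bin}(j)|\le1/3$. Probe $(j,\pi(p^{(2)}))$, which succeeds whenever $|p-e_j|\le1/3$. If there is no candidate $j$, or the probe fails, then $\alpha=\beta=\omega=0$ nearby and we are done. Otherwise we learn $c_j$ and $c_{j+1}$, hence also $\alpha,\beta,\omega$. This settles $l=k+1$.

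For $l\le k$, next probe $(j+h,\pi(a))$. If this fails, then $|\lambda|<\delta$ nearby and (5) holds there. If it succeeds, we learn $c_{j+h}$, which determines $\Phi_l$ and the first bracket of (6). Finally, probe $(j+2h,\pi_l(\mu))$. Success determines the second bracket, and failure shows that it vanishes nearby. ∎

### 4.2 Realization in continuous time

Let $z\in\mathbb R^{n-2}$ consist of an action register $a\in\mathbb R^d$, two registers $X^0,X^1\in\mathbb R^{k+2d}$, and idle coordinates. Stage $l$ occupies the times $\tau\in[4l,4l+4]$, so the total duration is $L=4(k+2)$. During stage $l$ we write $X=X^{l\bmod2}$ and call the other register $Y$.

Let $b(s)=-3\chi'(3s)$ on $[0,1]$, and $b=0$ elsewhere. This is a nonnegative pulse of integral one, supported in $[\frac13,\frac23]$. Define $\gamma:[0,1]\to\mathbb R^d$ by
$$\gamma_i(s)=\big(\delta^{-1}d\,b(ds-i+1)\big)^{1/2}.$$
Its components are smooth and have disjoint supports, and $\int_0^1\gamma\gamma^\top=\delta^{-1}I$.

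Each stage has four phases of unit length. In the table, $s$ is the time elapsed in the phase, and unlisted coordinates are constant.

| Phase | Dynamics | State cost $q$ |
|---|---|---|
| 1. Erase $a$ | $\dot a=-n^2b(s)(1+\lvert a\rvert^2)a$ | $0$ |
| 2. Steer | $\dot a=\gamma(s)u$ | $0$ |
| 3. Erase $Y$ | $\dot Y=-n^2b(s)(1+\lvert Y\rvert^2)Y$ | $0$ |
| 4. Write | $\dot Y=b(s)\Phi_l(X,a)$ | $b(s)\ell_l(X,a)$ |

We abbreviate this system as $\dot z=A(\tau,z)+G(\tau)u$, with $A$, $G$ and $q$ zero for $\tau\notin[0,L]$.

An erasing phase applies the map $\mathcal R=\mathcal R_{n^2}$, where
$$\mathcal R_s(y)=\frac{e^{-s}y}{\sqrt{1+(1-e^{-2s})|y|^2}},\qquad\|\mathcal R\|_{C^r}\le Ce^{-n^2}.\tag{7}$$
A smooth flow cannot erase a register exactly. The next result, proved in Appendix A, shows that the residue does not destroy smoothness.

**Proposition 1.** There is a nonnegative $\Psi\in C^\infty(\mathbb R\times\mathbb R^{n-2})$, vanishing for $\tau\ge L$, such that
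$$\partial_\tau\Psi+q+A\cdot\nabla_z\Psi-\tfrac14(G\cdot\nabla_z\Psi)^2=0.\tag{8}$$
Its derivatives of orders $0,\dots,r$ are at most $(n+|z|)^C$. Moreover, $\Psi\le11\delta k$ for $\tau\le0$, and $\Psi\le11\delta k+5$ whenever $|a|\le1$.

### 4.3 Passage to an autonomous problem with quadratic cost

The full state is $x=(x_1,\rho,z)$. The coordinate $x_1$ is a clock, and $\rho$ records the accumulated state cost. Put
$$\xi=n^2x_1,\qquad\tau=L+2-|\xi|,\qquad\sigma(\xi)=\chi(\xi)\xi+(1-\chi(\xi))\operatorname{sgn}\xi.$$
Define $\dot x=f_0+g_0u$ by
$$\dot\xi=-\sigma(\xi),\qquad\dot\rho=q-\chi(\xi)\rho,\qquad\dot z=A(\tau,z)-\chi(\xi)z+G(\tau)u.$$
The stages take place in the window $2\le|\xi|\le L+2$, and $L+2\le n$ by (3).

For $|\xi|\ge2$ we have $\dot\tau=1$ and $\chi(\xi)=0$. For $|\xi|\le2$ we have $\Psi=q=0$. Regarded as a function of $x$, $\Psi$ is therefore smooth and satisfies
$$q+f_0\cdot\nabla\Psi-\tfrac14(g_0\cdot\nabla\Psi)^2=0.\tag{9}$$

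To make the state cost positive definite, we add a potential independent of $\mathbf c$:
$$U=\Upsilon(\rho)+\eta U_1,\qquad U_1=x_1^2+|z|^2+w(\xi)(\Gamma+|z|^2).$$
Here $w(\xi)=(1-\chi(\xi))|\xi|$, and
$$\Upsilon(0)=0,\qquad\Upsilon'(\rho)=2\eta\chi(\rho)\rho+(1-\chi(\rho))\operatorname{sgn}\rho.$$
For $0<\eta\le1/4$ we have $|\Upsilon'|\le1$ and $\Upsilon\ge|\rho|-2$. Let $S=g_0\cdot\nabla U=2\eta(1+w)\,G\cdot z$.

Since $z\cdot A\le n^C|z|$, we can choose $\Gamma$ to be a fixed power of $n$ such that, in the window,
$$2(1+w)\,z\cdot A\le\tfrac14(\Gamma+|z|^2).$$
We then choose $\eta$ to be a fixed negative power of $n$ such that $S^2\le\frac\eta4|z|^2$ everywhere, and $U\le\delta$ on $\{|x|\le2,\ |\rho|\le1\}$.

Finally, set
$$\tilde q=q-f_0\cdot\nabla U-\tfrac14S^2,\qquad\vartheta=|x|^2/\tilde q,$$
$$f=\vartheta\,\big(f_0+\tfrac12Sg_0\big),\qquad g=\sqrt\vartheta\,g_0.\tag{10}$$

**Proposition 2.** The fields (10) are $C^\infty$ on $\mathbb R^n$, and $g$ does not depend on $\mathbf c$. The value function is $V=\Psi+U\in C^\infty(\mathbb R^n)$, and it solves (2) everywhere. The input $u=0$ is globally asymptotically stabilizing. The system is $(r,R,\Lambda)$-regular with $\Omega=\{V\le k/8-3\}$, where $R\le\Lambda\le n^C$ depend only on $n$ and $r$. On $\mathcal X$ we have $V\le12\delta k$.

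*Proof.* **Step 1 (Positivity of $\tilde q$).** Direct differentiation gives
$$-f_0\cdot\nabla U_1=2n^{-2}x_1\sigma+w'\sigma(\Gamma+|z|^2)+2(1+w)\chi(\xi)|z|^2-2(1+w)z\cdot A.$$
The first three terms are nonnegative. In the window $w'\sigma=1$, and outside it $A=0$ and $S=0$. The choices of $\Gamma$ and $\eta$ therefore give
$$-\eta f_0\cdot\nabla U_1-S^2\ge2\eta n^{-2}x_1\sigma(\xi)\ge0.\tag{11}$$
Also,
$$\tilde q=q(1-\Upsilon')+\chi(\xi)\rho\Upsilon'-\eta f_0\cdot\nabla U_1-\tfrac14S^2.$$
For $|\xi|\ge1$, (11) yields $\tilde q\ge2\eta n^{-4}$. For $|\xi|\le1$, we have $\tilde q=2\eta(x_1^2+|z|^2)+\rho\Upsilon'$.

Thus $\tilde q=2\eta|x|^2$ on $\mathcal N=\{|\xi|\le1,\ |\rho|\le1\}$, and $\tilde q\ge2\eta n^{-4}$ off $\mathcal N$. It follows that $\vartheta$ is smooth and positive, with the constant value $1/(2\eta)$ on $\mathcal N$.

The field $g_0$ vanishes outside the steering phases. In those phases $\tilde q$ does not involve $\mathbf c$, so neither does $g$.

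**Step 2 (Value function).** Put $\bar V=\Psi+U$. Expanding and using (9), we obtain
$$\tilde q+\big(f_0+\tfrac12Sg_0\big)\cdot\nabla\bar V-\tfrac14(g_0\cdot\nabla\bar V)^2=0.$$
Multiplication by $\vartheta$ gives (2). Since $\bar V$ is positive definite and proper, Lemma 1 gives $V=\bar V$.

On $\mathcal X$ we have $\tau\le0$, so $V\le11\delta k+\delta\le12\delta k$. On $B_1$ we have $V\le11\delta k+6\le k/8-3$, so $B_1\subset\Omega$.

**Step 3 (Polynomial bounds).** The inequality $V\ge U$ places $\Omega$ in a ball $B_R$, where $R$ is a fixed power of $n$. It also gives $V\ge\eta|x|^2/R^2$ on $B_R$.

On this ball, $V$, $f_0$, $g_0$, $S$ and $\tilde q$ have $C^r$ norms at most $n^C$. Off $\mathcal N$, both $|x|$ and $\tilde q$ are at least $n^{-C}$. On $\mathcal N$, the factor $\vartheta$ is constant and $V=\eta|x|^2$. These facts bound $V/|x|^2$ and the $C^r$ norms of $\vartheta$, $\sqrt\vartheta$, $f$ and $g$ by $n^C$.

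**Step 4 (Zero input).** By (11), $U_1$ does not increase along $f_0+\frac12Sg_0$. Hence $(x_1,z)$ stays bounded, and so does $\rho$. The clock reaches $|\xi|\le1$ in finite time, after which this field equals $-x$. Multiplication by $\vartheta>0$ preserves the orbits and their convergence, and $f=-x/(2\eta)$ near the origin. ∎

These systems have no competing extremals. Near the origin, the stable manifold of the Hamiltonian system of (2) is the graph of $\nabla V$, and the whole graph is closed and invariant. Hence from each state there is exactly one Pontryagin extremal whose state and costate tend to zero.

## 5 Theoretical lower bounds

### 5.1 Unknown dynamics

**Theorem 1 (Near-optimal control).** There is an absolute constant $c_*>0$ with the following property. For every $r\ge2$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and $1\le K\le c_*\sqrt n$, there is a probability distribution on single-input systems (1) satisfying:

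1. Every system is $(r,R,\Lambda)$-regular with $\Lambda\le n^C$. Its value function is $C^\infty$ on $\mathbb R^n$, and $u=0$ is globally asymptotically stabilizing. All the systems have the same $g$.
2. Every algorithm that performs at most $N=2^{c_*n/K^2}$ experiments and returns $x_0\in\mathcal X$ and $u$ has
$$J(x_0,u)>K\,V(x_0)$$
with probability at least $1-1/N$.

*Proof.* Take $\delta=\delta_0/K$ and $d=\lfloor n/6\rfloor$. Let $k$ be the largest even integer not exceeding $d\delta^2/(72M^2)$. If $c_*$ is small enough, then (3) holds and $N\le2^{k/8}$. Draw $\mathbf c$ as in Lemma 2 and form system (10). Proposition 2 gives the first claim.

**Step 1 (Experiments reduce to probes).** Outside the writing phases, the system does not depend on $\mathbf c$. The clock is monotone, so a trajectory meets each writing phase at most once.

During such a phase, $X$ and $a$ are constant for every input, and $f$ depends on $\mathbf c$ only through $\Phi_l(X,a)$ and $\ell_l(X,a)$. By Lemma 4, three probes determine $f$ on a neighborhood of this piece of the trajectory. A whole experiment, including all derivatives, can therefore be simulated with $3(k+2)$ probes.

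Simulate the returned pair $(x_0,u)$ as one more experiment. The total number of probes is at most
$$3(k+2)(N+1)\le2^{k/4}.$$
By Lemma 2, with probability at least $1-2^{-3k/4}\ge1-1/N$, no probe with index above $2^{k/4}$ succeeds. Assume this event.

**Step 2 (The first $k/2$ jumps fail).** The returned trajectory starts at $\tau\le0$. Suppose it reaches $|\xi|=2$. We show by induction that $|p-e_0|\le1/24$ in each stage $1\le l\le k/2$.

For $l=1$, this follows from the loading stage and (7). If it holds in stage $l$, then $\alpha=\beta=1$ and the simulation probes $(h_l,\pi(a))$. This probe fails, because $h_l\ge2^{k/2}$. By (5), $\ell_l\ge1$, and the next position is $e_0$ up to the residue (7). This completes the induction.

All stage costs are nonnegative, and initially $\rho\ge-1$. We conclude:
$$\text{if the trajectory reaches }|\xi|=2,\text{ then }\rho\ge k/2-1\text{ at that time.}\tag{12}$$

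**Step 3 (Cost).** If $J(x_0,u)<\infty$, then $\liminf|x(t)|=0$, so the trajectory reaches $|\xi|=2$ at some time $t_1$. Therefore
$$J(x_0,u)\ge V(x(t_1))\ge\Upsilon(\rho(t_1))\ge k/2-3>12\delta_0k\ge K\,V(x_0).\qquad∎$$

In Theorem 1, an admissible initial policy is available. Without one, stabilization is already hard.

**Theorem 2 (Stabilization).** For every $r\ge2$ there are $C$ and $n_0$ such that, for $n\ge n_0$, there is a distribution on single-input $(r,R,\Lambda)$-regular systems, with $\Lambda\le n^C$ and a common $g$, having the following property. Suppose an algorithm performs at most $2^{c_*n}$ experiments and returns $x_0\in\mathcal X$ and $u$. With probability at least $1-2^{-c_*n}$, the resulting trajectory leaves $\Omega$ and does not converge to the origin. These systems are exponentially stabilizable on $\Omega$, but are not globally stabilizable.

*Proof.* Take the systems of Theorem 1 with $K=1$, and denote their value functions by $\bar V$. Replace $(f,g)$ by $(\phi^2f,\phi g)$, where $\phi=\chi(8\rho/k)$.

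For the new system, the left side of the HJB equation at $\bar V$ equals $(1-\phi^2)|x|^2\ge0$. It vanishes on $\{\bar V\le k/8-2\}$, since $|\rho|\le k/8$ there. By Lemma 1, the new value function equals $\bar V$ on this set and is at least $\bar V$ elsewhere. The new system is thus regular, with the same $\Omega$.

The modification only slows the motion along orbits and rescales the input. Steps 1 and 2 of the previous proof therefore still apply, and (12) holds with the stated probability.

Every point with $|\rho|\ge k/4$ is an equilibrium for every input. By uniqueness of solutions, a trajectory from $\mathcal X$ never reaches such a point. By (12), it never reaches $|\xi|=2$, so it does not converge to the origin.

If the trajectory stayed in the compact set $\Omega$, then $\phi$ would equal $1$ and $\vartheta$ would be bounded below. The clock would then reach $|\xi|=2$, a contradiction. ∎

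A standard covering argument shows that dense sampling is close to optimal.

**Proposition 3 (Dense sampling).** Let $0<\varepsilon\le1$. For $(r,R,\Lambda)$-regular systems, $(36\Lambda^5/\varepsilon)^n$ nonadaptive experiments suffice to determine a feedback that stabilizes every $x\in B_1$ with cost at most $(1+\varepsilon)V(x)$.

*Proof.* Put $\Delta=\varepsilon/(12\Lambda^4)$. Perform experiments of duration zero on a $\Delta$-net of $B_R$ with at most $(3R/\Delta)^n$ points. Choose any $(r,R,\Lambda)$-regular system $(\hat f,\hat g)$ consistent with the answers, and let $\hat V,\hat\kappa,\hat\Omega$ belong to it.

On $B_R$ we have $|g-\hat g|\le2\Lambda\Delta$ and $\|Df-D\hat f\|\le2\Lambda\Delta$. Hence $|f-\hat f|\le2\Lambda\Delta|x|$. On $\hat\Omega$ we have $|\nabla\hat V|\le\Lambda|x|$ and $|\hat\kappa|\le\Lambda^2|x|/2$. Along the true system under $\hat\kappa$,
$$\tfrac d{dt}\hat V\le-|x|^2-\hat\kappa^2+3\Lambda^4\Delta|x|^2\le-(1-\varepsilon/4)(|x|^2+\hat\kappa^2).$$
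Thus $\hat\kappa$ is stabilizing on $\hat\Omega$, with cost at most $\hat V/(1-\varepsilon/4)$. Exchanging the two systems gives $\hat V\le V/(1-\varepsilon/4)$ on $B_1$. Finally, $(1-\varepsilon/4)^{-2}\le1+\varepsilon$. ∎

### 5.2 Known dynamics

An instance of *Sink-of-Verifiable-Line* (SVL) consists of circuits $\mathsf S$ and $\mathsf V$, a string $v_0\in\{0,1\}^s$, and an integer $T\le2^s$. It is promised that, for $j\le T$, $\mathsf V(v,j)=1$ if and only if $v=\mathsf S^j(v_0)$. The task is to find $\mathsf S^T(v_0)$.

SVL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist (Bitansky et al., 2015).

**Theorem 3 (Exact model).** Fix $r\ge2$. Every SVL instance can be converted in polynomial time into a single-input $(r,R,\Lambda)$-regular system with $\Lambda\le n^C$, whose value function is $C^\infty$ on $\mathbb R^n$ and for which $u=0$ is globally stabilizing. Moreover:

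1. At rational points, $f$ and $g$ can be evaluated in time polynomial in the input length and the number of bits requested.
2. The SVL solution can be recovered in polynomial time from the values of $\kappa^*$, with error at most $n^{-C}$, at fewer than $n$ explicit points of $\Omega$.

*Proof.* Take $\delta=\delta_0$, and let $k$ be the least even integer exceeding both $s$ and a sufficiently large constant. Put $v_j=\mathsf S^{\min(j,T)}(v_0)$ and $Z=24M/\delta$. Let $m$ be the least power of $4$ exceeding $4Z^6k$, and set $d=m^2$ and $n=5d+2k+2$.

Regard $v_j$ as the coefficient list of a polynomial of degree less than $s$ over $\mathbb F_m$. Let $c_j\in\mathbb R^d$ be $m^{-1/2}$ times the indicator of its graph. Proposition 2 gives the stated properties of system (10).

**Step 1 (Evaluation).** Given a set $H\subset\mathbb F_m^2$, one can list in polynomial time all polynomials of degree at most $s$ whose graphs contain more than $2\sqrt{s|H|}$ points of $H$ (Sudan, 1997; Guruswami and Sudan, 1999).

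For $|y|\le3M$, let $H$ be the set of coordinates with $|y_i|\ge\delta/(8\sqrt m)$. Then $|H|\le Z^2m$, and the coordinates outside $H$ contribute at most $\delta/8$ to $|y\cdot c_j|$. If $|y\cdot c_j|>\delta/4$, Cauchy–Schwarz shows that the graph of $v_j$ contains more than
$$m/Z^2>2\sqrt{s|H|}$$
points of $H$. In that case $v_j$ is on the list. The circuit $\mathsf V$ identifies it, and $\mathsf S$ gives $v_{j+1}$.

Apply this procedure to a rational approximation, within $\delta/4$, of a probe vector. It either finds $c_j$ and $c_{j+1}$, or certifies that the probe fails. This is all that the proof of Lemma 4 requires. The remaining expressions in (10) are explicit combinations of arithmetic operations, square roots and the cutoff $\chi$, so they can be evaluated in polynomial time.

**Step 2 (Recovery).** For $1\le i\le d$, consider the state with $x_1>0$ and
$$\tau=5+(i-\tfrac12)/d,\qquad X=(e_0,0),$$
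and all other coordinates zero. It lies in the steering phase of stage $1$. It belongs to $\Omega$, by Proposition 1 and the bound $U\le\delta$.

Write $c=c_{2^{k-1}}$, which encodes the SVL solution. We use $F$, $\Sigma$ and formulas (15)–(17) of Appendix A. For $|y|\le M$, the function $F(y)$ equals $(1-\delta)|y|^2-2y\cdot c$ plus a constant, up to a $C^2$ error of at most $n^Ce^{-n}$. The matrix $\Sigma$ is diagonal, with entries in $[0,1/\delta]$. Solving (16) at $a=0$, where $\nabla_aU=0$, gives
$$\kappa^*=\frac{\sqrt\vartheta\,\gamma_i}{1+(1-\delta)\Sigma_{ii}}\,c^{(i)}+O(n^Ce^{-n}).$$
Here $c^{(i)}\in\{0,m^{-1/2}\}$ is the $i$-th coordinate of $c$. Its coefficient is known and is at least $n^{-C}$. Inverse-polynomial accuracy therefore determines $c$, and interpolation gives the solution. ∎

## 6 Conclusion

A classical HJB solution with bounds polynomial in the dimension does not make data-driven optimal control tractable. Within this class, constant-factor optimality and stabilization both require exponentially many experiments, and dense sampling is optimal up to a logarithmic factor in the exponent. If SVL is hard, exact identification does not make the optimal feedback efficiently computable either. Polynomial guarantees for Koopman or neural methods must therefore use further structure.

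Our examples are not analytic, and the product of their Lipschitz constant and transient duration grows polynomially with $n$. We do not know whether the computational hardness persists for polynomial vector fields of low degree. We also do not know whether Theorem 2 holds with a value function that is smooth on all of $\mathbb R^n$.

## Appendix A. Proof of Proposition 1

We construct $\Psi$ backward from $\Psi(L,\cdot)=0$. At the start of stage $l$, write
$$\Psi(4l,z)=W_l(X)+10\delta(k+2-l)+E_l(z),\qquad\varepsilon_l=\|E_l\|_{C^r}+e^{-n^2},$$
where the norm is global. Thus $E_{k+2}=0$.

We show that if $\varepsilon_{l+1}\le e^{-n}$, then $\Psi$ extends smoothly through stage $l$ and
$$\varepsilon_l\le n^C\varepsilon_{l+1},\tag{13}$$
with $C$ independent of $l$. Since $k+2\le n$, this yields $\varepsilon_l\le n^{Cn}e^{-n^2}\le e^{-n}$ for large $n$, which closes the induction.

**Step 1 (Phases without input).** Let $\Psi_e$ be the value of $\Psi$ at the end of a phase, and let $\bar b(s)=\int_s^1b$. In the writing phase, set
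$$\Psi=\bar b(s)\,\ell_l(X,a)+\Psi_e\big(a,X,Y+\bar b(s)\Phi_l(X,a)\big).\tag{14}$$
In an erasing phase, let $\Psi$ be $\Psi_e$ with $\mathcal R_{n^2\bar b(s)}$ applied to the erased register. These functions are smooth and solve (8).

By (4), the function $F=\Psi(4l+2,\cdot)$ has the form
$$F=T_l(X,a)-\delta|a|^2+10\delta(k+2-l)+\tilde E,\tag{15}$$
where
$$\tilde E=W_{l+1}\big(\Phi_l+\mathcal R(Y)\big)-W_{l+1}(\Phi_l)+E_{l+1}\big(a,X,\Phi_l+\mathcal R(Y)\big).$$
The difference of the first two terms equals
$$\int_0^1DW_{l+1}\big(\Phi_l+t\mathcal R(Y)\big)\,\mathcal R(Y)\,dt.$$
Lemma 3, (7) and the chain rule give $\|\tilde E\|_{C^r}\le n^C\varepsilon_{l+1}$. In particular, $I\preceq D_a^2F\preceq3I$ everywhere.

**Step 2 (Steering phase).** Let $\Sigma(s)=\int_s^1\gamma\gamma^\top$, and treat $X$ and $Y$ as parameters. Define $y$ by
$$y+\tfrac12\Sigma\,\nabla_aF(y)=a.\tag{16}$$
With $H=D_a^2F(y)$, the Jacobian of the left side is $(H^{-1}+\frac12\Sigma)H$. Since $\Sigma\succeq0$, its inverse has norm at most $3$. By Hadamard's global inverse function theorem, (16) has a unique solution. This solution is smooth in $(s,z)$ and $3$-Lipschitz in $a$.

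Put $P=\nabla_aF(y)$ and define
$$\Psi=F(y)+\tfrac14P^\top\Sigma P.$$
Differentiating and using (16), we find
$$\nabla_a\Psi=P,\qquad\nabla_{X,Y}\Psi=\nabla_{X,Y}F(y),\qquad\partial_\tau\Psi=\tfrac14(\gamma\cdot P)^2.\tag{17}$$
Thus (8) holds, and $\Psi=F$ at the end of the phase. At its start, $\Sigma=\delta^{-1}I$, so
$$\Psi(4l+1,z)=\min_y\{F(y)+\delta|y-a|^2\}.$$

**Step 3 (Propagation of the error).** Including the phase that erases $a$, we obtain
$$E_l(z)=\min_y\{T_l(X,y)+\hat E(y,z)\}-\min_yT_l(X,y),$$
where
$$\hat E(y,z)=\tilde E(y,X,Y)-2\delta\,y\cdot\mathcal R(a)+\delta|\mathcal R(a)|^2.$$
Let $y_1(z)$ and $y_0=a_l^*(X)$ be the two minimizers. Subtracting their first-order conditions gives
$$y_1-y_0=-\bar H^{-1}\nabla_y\hat E(y_1,z),\qquad\bar H=\int_0^1D_a^2T_l\big(X,y_0+t(y_1-y_0)\big)\,dt\succeq I.\tag{18}$$
Since $|\nabla_y\hat E|\le n^C\varepsilon_{l+1}$ everywhere, we have $|y_1|\le2$. On $\{|y|\le2\}$, the $C^r$ norm of $\hat E$ is at most $n^C\varepsilon_{l+1}$.

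The $y$-Hessian of $T_l+\hat E$ is at least $I$. Differentiating the first-order condition for $y_1$ up to $r-1$ times therefore gives $\|y_1\|_{C^{r-1}}\le n^C$. By Lemma 3, $\|\bar H^{-1}\|_{C^{r-1}}\le n^C$ as well. Equation (18) now yields
$$\|y_1-y_0\|_{C^{r-1}}\le n^C\varepsilon_{l+1}.$$

The value $E_l$ lies between $\hat E(y_1,z)$ and $\hat E(y_0,z)$. By the envelope theorem,
$$\nabla E_l=\nabla_z\hat E(y_1,z)+\int_0^1D_y\nabla_zT_l\big(X,y_0+t(y_1-y_0)\big)\,(y_1-y_0)\,dt,$$
where $\nabla_z$ holds $y$ fixed. Both terms have $C^{r-1}$ norm at most $n^C\varepsilon_{l+1}$. This proves (13). Only $r$ derivatives of $E_{l+1}$ were used, so no derivative is lost from one stage to the next.

**Step 4 (Remaining claims).** Extend $\Psi$ constantly in $\tau$ outside $[0,L]$. It is independent of $\tau$ near every phase boundary, so it is $C^\infty$. Each formula above preserves nonnegativity, because $\ell_l\ge0$.

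At stage boundaries, the $C^r$ norm of $\Psi$ is at most $n^C$. Within a stage, $\Psi$ is obtained from its value at the end of the stage by at most four of the operations in Steps 1 and 2. The derivatives of $\mathcal R_s(y)$ grow at most polynomially in $|y|$, uniformly for $s\ge0$. Implicit differentiation bounds the solution of (16), and its derivatives up to order $r-1$, by $(n+|z|)^C$. Together with (14) and (17), this gives the derivative bounds.

Finally,
$$\Psi(4l,\cdot)\le4\delta+10\delta(k+2)+e^{-n}\le11\delta k.$$
If $|a|\le1$, then $\ell_l\le5$, so $\Psi\le11\delta k+5$ in phases 3 and 4. This bound extends to phase 2 because $\partial_\tau\Psi\ge0$ there. It extends to phase 1 because $|\mathcal R_s(a)|\le|a|$. ∎
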